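# When Do Local Mechanisms Define a Modular Structural Causal Model? Global Compatibility with Cycles and Multiple Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *modular structural causal model (mSCM)* attaches a solution function to every loop of a causal graph and requires these functions to be globally compatible. We ask when given local mechanisms, whose loops may have several equilibria, can be completed to an mSCM. On a signed causal graph this is possible for all bounded continuous mechanisms if and only if no positive cycle has a *negative handle*, that is, a detour through further nodes that closes a negative cycle. If the criterion holds, minimising one linear function, which depends only on the graph, selects compatible equilibria in all loops. If it fails, an open set of tanh networks cannot be completed, even up to null sets. The criterion can be tested in polynomial time. For individual mechanisms the question is undecidable, already for piecewise affine functions on three nodes.

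## 1 INTRODUCTION

An equilibrium need not be unique. Genetic switches, recurrent networks and coordination games all have feedback loops that can rest in several states, and a causal model of such a system has to say which state is taken.

The *modular structural causal models (mSCM)* of Forré and Mooij [5, 6] leave room for this. Every loop carries a function that picks one solution from the values of the loop's direct causes, and the choices for nested loops have to agree. This *global compatibility* underlies the closure of mSCMs under marginalisation and intervention. Using a picture of interlocking gears, [6] points out that it does not follow from the local mechanisms.

The existence results that we know of in the causal literature remove the choice altogether. They assume acyclicity, contractivity on all loops [6], or unique solvability of all loops or subsystems [5, 2]. A different approach to multiple solutions, for finite state spaces, is developed in [4] and does not use loop solution functions. For bounded continuous mechanisms, Brouwer's theorem gives every loop a solution. Can the solutions always be chosen compatibly, and if not, for which patterns of feedback can they?

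Two extreme cases follow from classical results. Without positive cycles, equilibria are unique, which is Thomas's rule (see [14]). Without negative cycles, each strongly connected component is monotone after a change of signs, and least fixed points are compatible by the theorems of Tarski [15] and Bekić [1]. A related requirement, consistency under reduced games, is studied in [11]. It cannot be met by a proper refinement of Nash equilibrium on the class of all finite games with mixed strategies [10]. We have not found a result that locates the boundary between possibility and impossibility.

Our first contribution is this boundary, the *handle criterion* (Theorem 2.6). It allows many mixtures of positive, negative and non-monotone interactions, and it yields mSCMs with multiple equilibria and weights of any size.

Our second contribution is a polynomial-time test of the criterion (Theorem 3.1).

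Our third contribution shows that no computable criterion exists for individual mechanisms. Whether three piecewise affine functions belong to an mSCM is undecidable (Theorem 3.2). In these examples compatible choices always exist, and the only obstruction is measurability.

All proofs are in the Supplementary Material.

## 2 THEORY

### 2.1 LOCAL SYSTEMS AND MODULAR EXTENSIONS

Let $G$ be a finite directed graph on $V$ without self-loops. Paths and cycles are directed and do not repeat nodes, while walks may. A *loop* is a non-empty set $S\subseteq V$ that induces a strongly connected subgraph. Single nodes are loops.

**Definition 2.1 (Local system).** A *local system* on $G$ consists of:

1. finitely many independent latent variables $E=(E_u)$ with values in standard Borel spaces, each a parent of one or more nodes;
2. for every $v\in V$, a measurable real function $f_v(x,e)$, $x\in\mathbb R^V$, that depends only on the observed and latent parents of $v$.

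We say that $x$ *solves* $S\subseteq V$ at $e$ if $x_v=f_v(x,e)$ for all $v\in S$.

**Definition 2.2 (Modular extension, cf. [6]).** A *modular extension* of a local system is a family of measurable functions $g_S(x,e)\in\mathbb R^S$, indexed by the loops, such that:

1. $g_S$ depends only on the observed and latent parents of $S$ outside $S$;
2. $g_{\{v\}}=f_v$ for all $v$;
3. for all loops $S'\subseteq S$ and all $(x,e)$,
$$x_S=g_S(x,e)\ \Longrightarrow\ x_{S'}=g_{S'}(x,e).$$

Up to conventions for merging latent nodes, a modular extension is exactly an mSCM with the given local mechanisms.

**Example 2.3.** Consider the graph $1\to2\to3\to1$ with the additional edge $2\to1$, and
$$f_1=2\tanh x_2-x_3+e_1,\qquad f_2=x_1+e_2,\qquad f_3=2\tanh x_2+e_3 .$$
Every loop is solvable. The whole system is uniquely solvable, with $x_1=e_1-e_3$. Let $\theta>0$ satisfy $\theta=2\tanh\theta$. The solution at $e=(0,0,\mp\theta)$ is $(\pm\theta,\pm\theta,0)$. In both cases the loop $\{1,2\}$ receives the input $x_3=e_1=e_2=0$, so $g_{\{1,2\}}$ would have to take two values. There is no modular extension.

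### 2.2 SIGNED GRAPHS AND THE HANDLE CRITERION

**Definition 2.4 (Signed graph).** In a *signed graph* each edge carries the sign $+$, the sign $-$, or both. An edge with both signs counts as two parallel edges. The sign of a cycle is the product of the signs of its edges.

A local system is *admissible* if, for every $e$ and $v$, the function $f_v(\cdot,e)$ is:

1. bounded and continuous;
2. non-decreasing in $x_u$ if $u\to v$ carries only $+$;
3. non-increasing in $x_u$ if $u\to v$ carries only $-$.

Edges with both signs thus allow arbitrary continuous dependence. Latent confounders are unrestricted. Networks of tanh units are admissible for the signs of their weights, with noise inside or outside the activation.

**Definition 2.5 (Handle).** A *handle* of a cycle $C$ is a sequence of edges
$$c\to p_1\to\cdots\to p_l\to d,\qquad l\ge1,$$
where $c,d$ lie on $C$ and $p_1,\dots,p_l$ are distinct nodes outside $C$. Together with the arc of $C$ from $d$ to $c$, which is trivial if $c=d$, it closes a cycle. The handle is *negative* if this cycle is negative. The graph satisfies the *handle condition* if no positive cycle has a negative handle.

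**Theorem 2.6 (Handle Criterion, see Sections B and C).** *For a signed graph $G$ the following are equivalent:*

*(a) $G$ satisfies the handle condition.*

*(b) Every admissible local system on $G$ has a modular extension.*

*(c) There is $\lambda\in\{-1,0,1\}^V$ with the following property. For every admissible local system, every loop $S$ and every input, $\sum_{v\in S}\lambda_vx_v$ has a unique minimiser among the solutions of $S$, and these minimisers form a modular extension.*

*If (a) fails, there are a loop $S$ and a non-empty open set of edge weights, all non-zero and of permitted sign, for which the following holds. If*
$$X_v=\tanh\Big(\sum_{u\to v}A_{vu}X_u+b_v+E_v\Big),\qquad v\in V,$$
*holds almost surely, with any biases and with independent $E_v$ that have positive densities, then $\mathbb P\big(X_S=g(X_{V\setminus S},E_S)\big)<1$ for every measurable $g$.*

**Example 2.7.**

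1. In Example 2.3 the path $2\to3\to1$ is a negative handle of the positive cycle $1\to2\to1$. If the signs of $2\to1$ and $3\to1$ are exchanged, the only positive cycle contains all nodes and the handle condition holds.
2. Consider $1\to2\to\{3,4\}\to5\to6\to\{7,8\}\to1$, where $1\to2$ and $5\to6$ carry both signs and all other edges are positive. There are nine non-trivial loops, and their equilibria need be neither unique nor ordered. Every handle replaces a positive path by a positive path, so a modular extension always exists.

**Corollary 2.8 (see Section A).**

1. *All bounded continuous local systems on a directed graph have modular extensions if and only if each strongly connected component is a single node or a chordless cycle.*
2. *Suppose that every edge of a signed graph has been subdivided by an intermediate node. Then (b) holds if and only if no strongly connected component contains cycles of both signs.*

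**Remark 2.9.** The models in (c) are mSCMs, so the $\sigma$-separation criterion and the closure properties of [5, 6] apply to them. The rule in (c) is a choice of equilibrium. We do not claim that a particular dynamics reaches it.

## 3 ALGORITHM

### 3.1 TESTING THE HANDLE CONDITION

A graph can have exponentially many cycles and handles. Section D avoids enumerating them by reducing the test to the even cycle problem, which is solved in [12].

**Theorem 3.1 (see Section D).** *The handle condition can be decided in polynomial time. If it holds, a vector $\lambda$ as in Theorem 2.6 can be computed in polynomial time.*

### 3.2 INDIVIDUAL MECHANISMS

When the handle condition fails, some local systems still have modular extensions, for example the contractive ones. They cannot be recognised in general, even on the smallest graph with nested non-trivial loops.

Call a two-counter machine *bounded* if its counters stay bounded when it starts with both counters at zero. This property is undecidable: let a Turing machine count its own steps, so that it halts exactly when it visits finitely many configurations, and simulate it with two counters [9].

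**Theorem 3.2 (see Section E).** *From a two-counter machine one can compute a local system on the three-node graph of Example 2.3. Its mechanisms are piecewise affine with rational coefficients, and bounded and continuous in $x$. It has these properties:*

1. *A family $(g_S)$ as in Definition 2.2 always exists if measurability is not required.*
2. *If the machine is bounded, a modular extension exists.*
3. *If the machine is not bounded, there are no measurable $g$ and random vector $X$ such that, almost surely, $X$ solves all equations and $(X_1,X_2)=g(X_3)$.*

*In particular, the existence of a modular extension is undecidable, and remains so if compatibility is required only almost surely.*

The noise of nodes 1 and 2 is constant here, so $x_3$ is the only input of the loop $\{1,2\}$. Ergodic obstructions to measurable equilibria are known from Bayesian games [13]. The idea of letting every defect of a colouring start a computation comes from undecidability proofs for labelling problems on grids [3]. The new step is to express such problems by a single pair of nested loops.

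## 4 CONCLUSION

For real-valued nodes, the signed graphs that guarantee global compatibility are those in which no positive cycle has a negative handle. They can be recognised efficiently, and one linear rule then selects compatible equilibria for all admissible mechanisms. On every other signed graph modularity fails for an open set of networks. For individual mechanisms it is undecidable. We leave open whether it becomes decidable when every node has its own additive noise of full support.

# SUPPLEMENTARY MATERIAL

## A GRAPHS WITHOUT NEGATIVE HANDLES

*Switching* a node $v$ replaces $x_v$ by $-x_v$ and reverses the signs of all edges at $v$. It preserves admissibility and the signs of cycles. Any positive cycle can be switched so that all its edges are positive.

Let $G$ be strongly connected with at least two nodes, and let $H$ be the graph on $V$ formed by its positive edges. We say that $G$ is in *normal form* if $H$ is strongly connected and every negative edge $a\to b$ satisfies:

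- **(N1)** in $H-a$, no cycle can be reached from $b$;
- **(N2)** in $H-b$, the node $a$ cannot be reached from any cycle.

**Lemma A.1.** *Let $G$ satisfy the handle condition, and let $C_0$ be a cycle with only positive edges. Then $G$ can be put into normal form by switching nodes outside $C_0$.*

*Proof.* We grow a set $W$ on which the positive edges form a strongly connected graph, starting with the nodes of $C_0$. If $W\ne V$, choose $c\to p_1\to\cdots\to p_l\to d$ with $c,d\in W$, $l\ge1$ and distinct $p_j\notin W$. Switch the $p_j$ so that all edges before the last are positive.

Take a cycle of $H[W]$ through $d$, and a shortest path in $H[W]$ from this cycle to $c$. This path followed by the chosen edges is a handle, so the last edge is positive too. Add the $p_j$ to $W$ and repeat. In the end $H$ is strongly connected.

Suppose (N1) fails. Let $P$ be a shortest path in $H-a$ from $b$ to a node $d$ that lies on some cycle $C$ of $H-a$. Let $Q$ be a shortest path in $H$ from $C$ to $a$. A node of $P$ other than $d$ lies on no closed walk of $H-a$, so it lies neither on $C$ nor on $Q$. Hence $Q$, the edge $a\to b$ and $P$ form a handle of $C$, with $a$ as an inner node and exactly one negative edge. This is a contradiction. Reversing all edges gives (N2). ∎

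For $G$ in normal form we define:

- $D(a\to b)$, for a negative edge $a\to b$: the set of nodes reachable from $b$ in $H-a$;
- $R$: the set of nodes that lie in no $D(a\to b)$;
- $K$: the set of nodes that lie on every cycle of $H$.

**Lemma A.2.** *Let $G$ be in normal form.*

1. *A path that meets a cycle of $H$ only in its first node, or only in its last node, lies in $H$. So does every handle of a cycle of $H$.*
2. *Both ends of a negative edge on a positive cycle lie in $K$.*
3. *If $R\neq\emptyset$, every positive cycle lies in $H$ and meets $R$. If $R=\emptyset$, then $K\ne\emptyset$.*
4. *Let $a\to b$ be negative. If $D(a\to b)$ meets $K$, then $a\in K$. If $a\in K$, then $b\in K$.*
5. *If $G$ satisfies the handle condition, every positive cycle contains $K$.*

*Proof.* (1) The first negative edge of a path leaving the cycle would violate (N2). The last negative edge of a path entering it would violate (N1). A handle splits at an inner node into two such paths.

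(2) Let $C'$ be a positive cycle and $C$ any cycle of $H$. If they are disjoint, apply (1) to a shortest path from $C$ to $C'$, continued through all nodes of $C'$. Then $C'$ has at most one negative edge, and hence none. If they meet, every edge of $C'$ with an end outside $C$ lies on a handle of $C$ and is positive. So all negative edges of $C'$ have both ends on $C$.

(3) Every path ending in $R$ lies in $H$, as one sees by considering its last negative edge. Let $C$ be a positive cycle and $P$ a shortest path from $C$ to $R$, from $c$ to $r$. Start at the successor of $c$, go around $C$ to $c$, and follow $P$. This path lies in $H$, so $C$ has at most one negative edge, and hence none.

If $c\in D(a\to b)$, then $a$ lies on $C$ by (N1), and $a\neq c$. So $P$ avoids $a$ and $r\in D(a\to b)$, which is false. Thus $c\in R$.

Now let $R=\emptyset$. For each $v$ choose a negative edge $a\to b$ with $v\in D(a\to b)$, and put $\pi(v):=a\ne v$. By (N1), every infinite walk in $H$ from $v$ visits $\pi(v)$. If $k$ is a periodic point of $\pi$, every infinite walk in $H$ from $k$ therefore returns to $k$. Since $H$ is strongly connected, none of its cycles avoids $k$.

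(4) A cycle of $H$ avoiding $a$ would violate (N1) in the first statement. A cycle avoiding $b$ would violate (N2) in the second.

(5) Among the positive cycles that miss a node of $K$, let $C'$ have the fewest negative edges, and let it miss $k\in K$. It has a negative edge, so it contains two nodes of $K$ by (2). Take a cycle $C$ of $H$. The segment of $C$ through $k$ between consecutive visits $c\neq d$ to $C'$ is a handle of $C'$. It closes a positive cycle $C''$, so the arc of $C'$ from $c$ to $d$ has an even number of negative edges.

If this number is zero, substituting the arc for the segment in $C$ gives a closed walk in $H$ that avoids $k$, which is impossible. Otherwise the head of the first negative edge is an inner node of the arc. It lies in $K$ and not on $C''$, and $C''$ has fewer negative edges than $C'$. This contradicts minimality. ∎

*Proof of Corollary 2.8 from Theorem 2.6.* (1) Give every edge both signs. The handle condition then says that no cycle has a handle, i.e. that every cycle contains all nodes of its component. A chord would create a shorter cycle, so this is the stated condition.

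(2) Assume the handle condition, and put a component with a positive cycle into normal form. Each of its edges is the only edge into or out of an intermediate node, so it belongs to the strongly connected graph $H$. Thus all cycles of the component are positive. The converse is immediate. ∎

## B SUFFICIENCY OF THE HANDLE CONDITION

We prove (a) ⇒ (c). The implication (c) ⇒ (b) is trivial. Every loop lies in one strongly connected component, for which all other nodes are fixed inputs. So we assume that $G$ is strongly connected, fix $e$, and omit it.

### B.1 TRACING DIFFERENCES

Suppose $f_v(z)\ne f_v(y)$. If we change $y$ into $z$ one coordinate at a time, some step moves $f_v$ in the direction of the total change. Hence there is an edge $u\to v$ with $z_u\neq y_u$ and
$$\operatorname{sign}(u\to v)\cdot\operatorname{sgn}(z_u-y_u)=\operatorname{sgn}\big(f_v(z)-f_v(y)\big).\tag{1}$$
We call the repeated use of (1) *tracing back* from $v$.

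If $y$ and $z$ both solve $S$ and agree outside $S$, the trace continues forever inside $S$. It closes a cycle on which each edge $u\to w$ has sign $\operatorname{sgn}(z_u-y_u)\operatorname{sgn}(z_w-y_w)$. We call this a *cycle of $z-y$*. It is positive. This is the usual argument for Thomas's rule.

Call $y$ a *supersolution* of $S$ if $f_v(y)\le y_v$ for all $v\in S$.

**Lemma B.1 (Comparison).** *Let $G$ be in normal form and $y$ a supersolution of $S$. Let $z$ agree with $y$ outside $S$ and satisfy $f_v(z)\ge z_v$ whenever $z_v>y_v$. Suppose that $z_r\ge y_r$ and $f_r(z)>f_r(y)$ for some $r\in S$. Then $z>y$ on some cycle of $H$, or there is a negative edge $a\to b$ with $z_a<y_a$ and $r\in D(a\to b)$.*

*Proof.* Trace back from $r$. While the edges are positive, each new node $v$ has $z_v>y_v$. Then $f_v(z)\ge z_v>y_v\ge f_v(y)$, and the trace continues. If all edges are positive, we obtain the cycle. Otherwise the first negative edge encountered, $a\to b$, has $z_a<y_a$. So $a$ has not been visited before, and $r\in D(a\to b)$. ∎

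### B.2 THE SELECTION RULE

We choose a set $T$ that meets all positive cycles. If there are none, put $T:=\emptyset$. Otherwise there are two cases.

- **Case 1.** Some node $k$ lies on all positive cycles. Put $T:=\{k\}$.
- **Case 2.** There is no such node. Put $G$ into normal form. By Lemma A.2(3, 5), $R$ is non-empty and meets all positive cycles. Put $T:=R$.

Let $\lambda$ be the indicator vector of $T$ in the switched coordinates.

Fix a loop $S$ and values outside $S$. For $t\in\mathbb R^{S\cap T}$, let $z(t)$ be the vector that has these outside values, equals $t$ on $S\cap T$, and solves $S\setminus T$. It exists by Brouwer's theorem and is unique by Section B.1. The map $t\mapsto z_{S\setminus T}(t)$ is bounded and has a closed graph, so it is continuous. The solutions of $S$ correspond to the fixed points of the bounded continuous map
$$\Phi(t):=\big(f_r(z(t))\big)_{r\in S\cap T}.$$

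**Lemma B.2.** *The map $\Phi$ has a coordinatewise least fixed point $t^*$. In Case 1, if $k\in S$, then $\Phi(t)>t$ for all $t<t^*$. In Case 2, $t^*\le y_{S\cap R}$ for every supersolution $y$ of $S$ with the given outside values.*

*Proof.* The case $S\cap T=\emptyset$ is trivial, and Case 1 follows from the intermediate value theorem.

In Case 2 let $y$ be such a supersolution. For $r\in S\cap R$ we have
$$t\le y_{S\cap R}\ \text{ and }\ t_r=y_r\quad\Longrightarrow\quad\Phi_r(t)\le f_r(y)\le t_r.\tag{2}$$
Otherwise Lemma B.1 applies to $z(t)$. Its first alternative is impossible because every cycle of $H$ meets $R$. Its second is impossible because $r\in R$.

We finish as in [8]. The set $Q:=\{t:\Phi(t)\le t\}$ is non-empty, closed and bounded below. For $t'\in Q$, the vector $z(t')$ is a supersolution. So (2) shows that $Q$ is closed under coordinatewise minima. A point $t^*$ that minimises the coordinate sum on $Q$ is therefore its least element.

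If $\Phi_r(t^*)<t_r^*$, we could lower $t^*_r$ slightly without leaving $Q$, by continuity in coordinate $r$ and by (2) in the others. Hence $t^*$ is the least fixed point. Finally, (2) gives $y_{S\cap R}\in Q$. ∎

Put $g_S:=z_S(t^*)$. This is the unique solution that minimises $\sum_{v\in S}\lambda_vx_v$. It depends only on the inputs of $S$, and $g_{\{v\}}=f_v$.

To check measurability, note that the minimum is less than $q$ exactly when some compact rational box inside $\{\sum_{v\in S}\lambda_vx_v<q\}$ contains a solution. A box contains one exactly when the infimum of $\|x_S-f_S(x,e)\|$ over its rational points is zero. So the minimum is a Borel function of the inputs. Then $g_S$ has a Borel graph, and is therefore Borel [7, Theorem 14.12].

### B.3 GLOBAL COMPATIBILITY

Let $S'\subseteq S$ be loops and $x_S=g_S(x)$. Let $y$ equal $g_{S'}(x)$ on $S'$ and $x$ elsewhere. Since $x$ also solves $S'$, we have $y_T\le x_T$. If $y_T=x_T$, then $y=x$ by Section B.1, as required. Suppose that $y_T\neq x_T$.

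In Case 1 we first adapt the signs to $x$ and $y$. Here $y_k<x_k$. Take a cycle $C$ of $y-x$, which contains $k$, and switch those of its nodes at which $y>x$. Its edges become positive. Now put $G$ into normal form by Lemma A.1. The node $k$ is never switched, so $\Phi$ is unchanged. We have $k\in K\subseteq C$, and $y<x$ on $C$.

*Step 1: in both cases $y$ is a supersolution of $S$.* Otherwise some $w\in S\setminus S'$ has $f_w(y)>y_w=x_w=f_w(x)$. Trace back from $w$ until a cycle of $y-x$ closes.

In Case 1 this cycle contains $k$, so the trace meets $C$. In Case 2 let $C$ be this cycle. It lies in $H$, so $y-x$ has constant sign on it. It meets $R$, so this sign is negative.

Stopping the trace at its first visit to $C$ gives a path to $w$ that meets $C$ only in its first node. By Lemma A.2(1) its edges are positive. Then (1) gives $y>x$ at that node, although $y<x$ on $C$. This is a contradiction.

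*Step 2, Case 2.* Lemma B.2 gives $x_T\le y_T$. Hence $x_T=y_T$, a contradiction.

*Step 2, Case 1.* With $z(t)$ defined for the loop $S$, consider the continuous function
$$t\mapsto\min_{v\in K}\big(z_v(t)-y_v\big).$$
It is at most zero at $t=y_k$. It is positive at $t=x_k$, where $z(t)=x$. Choose a zero $t\in[y_k,x_k)$ and put $z:=z(t)$. Then $z\ge y$ on $K$, with equality at some node.

By Lemma B.2, $f_k(z)>t\ge y_k=f_k(y)$, so Lemma B.1 applies with $r=k$. Its first alternative is impossible because every cycle of $H$ contains the node of equality. In its second alternative, Lemma A.2(4) gives $a\in K$, which contradicts $z_a<y_a$. This proves compatibility. ∎

## C NECESSITY OF THE HANDLE CONDITION

We prove the last statement of Theorem 2.6. It gives (b) ⇒ (a), because solving an mSCM component by component yields a random solution with $X_S=g_S(X,E)$ for all loops $S$.

Let $C$ be a positive cycle with node set $S$ and negative handle $c\to p_1\to\cdots\to p_l\to d$. Absorb the biases into the noise. Since $\tanh$ is odd, we may switch so that $p_l\to d$ is the only negative edge on $C$ and the handle. For $x\in(-1,1)^V$ put
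$$\Psi_A(x):=\operatorname{artanh}(x)-Ax,\qquad \Lambda_A(x):=\big(x_{V\setminus S},\ \Psi_A(x)_S\big).$$
Then $x$ solves the network at $e$ exactly when $\Psi_A(x)=e$. In that case $\Lambda_A(x)$ is the argument of $g$.

*A reference network.* Let $A^0$ have weight $2$ on the edges of $C$, weight $-M$ on $p_l\to d$, weight $1$ on the other edges of the handle, and weight $0$ elsewhere. Let $\theta>0$ satisfy $\theta=\tanh2\theta$. Let $x^\pm$ equal $\pm\theta$ on $S$ and $0$ elsewhere.

The noise $e^\pm:=\Psi_{A^0}(x^\pm)$ equals $\mp\theta$ at $p_1$ and $0$ elsewhere. Thus
$$\Lambda_{A^0}(x^+)=\Lambda_{A^0}(x^-)=0.$$
The derivative of $\Lambda_{A^0}$ at $x^\pm$ is invertible, because the gain around $C$ is $(2(1-\theta^2))^{|S|}$. This is less than $1$ by strict concavity of $\tanh$ on $(0,\infty)$.

A solution at $e^\pm$ is determined by $t=x_c\in(-1,1)$, which has to satisfy
$$t=\gamma\big(\tanh\big(2\alpha(t)-M\beta(t\mp\theta)\big)\big).$$
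Here $\alpha$ and $\gamma$ are iterates of $\tanh(2\,\cdot)$, possibly the identity, and $\beta$ is the $l$-fold iterate of $\tanh$. The derivative $\alpha'$ is bounded, and $\beta'$ has a positive lower bound on $[-2,2]$. For large $M$ the right-hand side therefore has negative derivative on $[-1,1]$.

So $x^\pm$ is the only solution at $e^\pm$. The same elimination, applied to the linearised equations, shows that $D\Psi_{A^0}(x^\pm)$ is invertible.

*Perturbation.* By the inverse function theorem with parameters, $\Psi_A$ and $\Lambda_A$ are diffeomorphisms onto their images on fixed disjoint neighbourhoods of $x^+$ and $x^-$, for all $A$ near $A^0$. By compactness of $[-1,1]^V$, all solutions lie in the neighbourhood of $x^\pm$ when $(A,e)$ is near $(A^0,e^\pm)$. Hence there are smaller open neighbourhoods $W^\pm$ such that, for all $A$ close enough to $A^0$:

- every $x\in W^\pm$ is the only solution at the noise $\Psi_A(x)$;
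- the open set $O:=\Lambda_A(W^+)\cap\Lambda_A(W^-)$ contains $0$.

These $A$ include a non-empty open set of weights that are non-zero and of permitted sign on all edges.

Every point of $O$ has one preimage in $W^+$ and one in $W^-$. The two agree outside $S$, so they differ on $S$. At most one of them satisfies $x_S=g(\Lambda_A(x))$. The set $B\subseteq W^+\cup W^-$ on which this equation fails therefore has positive Lebesgue measure, and so has $\Psi_A(B)$. On the event $E\in\Psi_A(B)$, which has positive probability, uniqueness forces $X\in B$. ∎

## D THE RECOGNITION ALGORITHM

By [12], one can decide in polynomial time whether a directed graph has a cycle of even length. Subdividing the positive edges turns this into a test for positive cycles. Deleting edges one at a time then finds such a cycle.

We treat each strongly connected component separately and call it $G$.

1. If $G$ has no positive cycle, accept.
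2. Switch one positive cycle so that its edges are positive, and run the construction of Lemma A.1. If it does not produce a normal form, reject.
3. Compute $R$ and $K$. If $R\ne\emptyset$ or $|K|=1$, accept.
4. If $G-k$ has a positive cycle for some $k\in K$, reject.
5. For each $i\in K$ with a child outside $K$, test whether $G$ without the positive edges leaving $i$ has a positive cycle. If this happens for some $i$, reject. Otherwise accept.

*Proof of Theorem 3.1.* All steps take polynomial time, as does the choice of $T$ in Section B.2. Step 2 is correct by Lemma A.1. If step 3 accepts, all positive cycles lie in $H$ by Lemma A.2(2, 3), and Lemma A.2(1) gives the handle condition. Step 4 is correct by Lemma A.2(5).

At step 5 we have $|K|\ge2$, and every positive cycle contains $K$. Fix a cycle $C_0$ of $H$, and let $o(i)$ be the next node of $K$ after $i\in K$ on $C_0$.

A non-trivial walk in $H$ from $i$ to $K$ without inner nodes in $K$ must end at $o(i)$. Otherwise, returning to $i$ along $C_0$ would give a closed walk avoiding $o(i)$. Let $N_i$ be the set of inner nodes of these walks. The sets $N_i$ cover $V\setminus K$. They are disjoint, as one sees by splicing two walks at a common node.

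A positive edge with an end in $N_i$ runs from $\{i\}\cup N_i$ to $N_i\cup\{o(i)\}$. For a negative edge $a\to b$, Lemma A.2(4) leaves two possibilities. Either $a,b\in K$, or a shortest path in $H$ from $b$ to $a$ avoids $K$, in which case $a$ and $b$ lie in the same $N_i$. Thus $N_i$ can be entered only from $i$ and left only to $o(i)$, in both cases by positive edges. It is non-empty exactly when $i$ has a child outside $K$.

Suppose a positive cycle $C'$ leaves such a node $i$ by a negative edge $i\to j$. Then $C'$ avoids $N_i$, and a path in $H$ from $i$ through $N_i$ to $o(i)$ is a handle. If $j=o(i)$, the handle replaces a negative edge by a positive path. If $j\neq o(i)$, it closes a cycle that misses $j\in K$. In both cases it is negative.

Suppose instead that this never happens, and consider a handle of a positive cycle $C'$. Its inner nodes lie in one $N_i$. The segment of $C'$ from $i$ to $o(i)$ lies in $H$, contains both ends of the handle, and extends along $C_0$ to a cycle of $H$. By Lemma A.2(1), the handle lies in $H$. It runs forward along the segment, since $H-K$ is acyclic. So it replaces a positive path by a positive path and is not negative. ∎

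## E UNDECIDABILITY ON THREE NODES

### E.1 A MEASURABLE LABELLING PROBLEM

Let $J:=[1/2,1)$ and $\rho_0:=\mathrm{id}_J$. Let $\rho_1u$ and $\rho_2u$ be the unique points of $J$ of the form $3\cdot2^ku$ and $5\cdot2^ku$ with $k\in\mathbb Z$. These maps are piecewise affine with rational coefficients. In the coordinate $\log_2u \bmod 1$ they are the rotations by $\log_23$ and $\log_25$. They generate a free action of $\mathbb Z^2$ that preserves a probability measure equivalent to Lebesgue measure.

Each line $\ell$ of the machine has one of three forms:

- increment counter $i$ and go to $\ell'$;
- if counter $i$ is zero go to $\ell''$, otherwise decrement it and go to $\ell'$;
- halt.

A *labelling* gives each $u\in J$ a bit, a set $L(u)$ of lines, and a type $\tau(u)\in\{0,1\}^2\cup\{\text{blank}\}$. Points of type $(0,0)$ are *origins*. The labelling is *valid* if it obeys the following rules, of which the last three concern non-blank $u$ only.

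- **(L1)** If $u$ is not an origin, then $u$ and $\rho_1u$ have different bits.
- **(L2)** If $u$ is an origin, then $L(u)$ contains the start line.
- **(L3)** If $\tau_i(u)=1$, then $\rho_i^{-1}u$ is non-blank and has the same value of $\tau_{3-i}$ as $u$.
- **(L4)** If $\ell\in L(u)$ increments counter $i$, then $\rho_iu$ is non-blank, $\tau_i(\rho_iu)=1$ and $\ell'\in L(\rho_iu)$.
- **(L5)** If $\ell\in L(u)$ tests counter $i$, then $\ell''\in L(u)$ when $\tau_i(u)=0$, and $\ell'\in L(\rho_i^{-1}u)$ when $\tau_i(u)=1$.

**Lemma E.1.** *A valid labelling always exists. If the machine is bounded, there is a Borel one. Otherwise no measurable labelling is valid almost everywhere.*

*Proof.* Using the axiom of choice, let the bits alternate along each $\rho_1$-orbit and make all points blank. This labelling is valid.

Suppose the counters never exceed $N$. Choose an open interval $O$ so short that the sets $\rho_1^m\rho_2^nO$, $0\le m,n\le N$, are disjoint. Give the points of $\rho_1^m\rho_2^nO$ the type $(\mathbb 1_{m>0},\mathbb 1_{n>0})$ and the set of lines visited with counters $(m,n)$. Make all other points blank, with $L=\emptyset$. Let the bit of $u$ be the parity of the least $t\ge0$ with $\rho_1^tu\in O$, which exists because the rotation is irrational. This labelling is valid and Borel.

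Conversely, take a measurable labelling that is valid almost everywhere. After removing an invariant null set, it is valid everywhere. If the origins were a null set, (L1) would make the bit almost everywhere invariant under the ergodic rotation $\rho_1^2$. It would then be almost everywhere constant, contradicting (L1). So the origins have positive measure. By Poincaré recurrence there is an origin $u$ such that $\rho_1^{m_0}u$ and $\rho_2^{n_0}u$ are origins for some $m_0,n_0\ge1$.

Write $u_{m,n}:=\rho_1^m\rho_2^nu$. We claim that whenever the machine is at line $\ell$ with counters $(m,n)$, we have $\ell\in L(u_{m,n})$ and
$$\tau(u_{m',n'})=(\mathbb 1_{m'>0},\mathbb 1_{n'>0})\qquad\text{for }0\le m'\le m,\ 0\le n'\le n.$$
This holds initially by (L2), and tests preserve it by (L5).

Consider an increment, say of counter 1. Rule (L4) passes on the line and gives $\tau_1(u_{m+1,n})=1$. Whenever $\tau_1(u_{m+1,n'})=1$ with $0\le n'\le n$, rule (L3) with $i=1$ gives $\tau_2(u_{m+1,n'})=\mathbb 1_{n'>0}$. If $n'>0$, rule (L3) with $i=2$ then gives $\tau_1(u_{m+1,n'-1})=1$. Descending in $n'$ proves the claim.

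Consequently the counters stay below $m_0$ and $n_0$. ∎

### E.2 THE MECHANISMS

Identify the labels with $F:=\{1,\dots,q\}$. The rules amount to a finite list of *forbidden triples* $(\kappa,i,j)$ with $\kappa\in\{0,1,2\}$, each excluding that $u$ has label $i$ while $\rho_\kappa u$ has label $j$. Add all triples $(0,i,j)$ with $i\ne j$. Two maps $\alpha,\beta:J\to F$ then satisfy
$$\alpha(u)\ne i\quad\text{or}\quad\beta(\rho_\kappa u)\ne j\tag{3}$$
for all $u$ and all forbidden triples exactly when $\alpha=\beta$ is a valid labelling. The same equivalence holds almost everywhere.

Let $\operatorname{clip}$ be the projection onto $I:=[-q-1,q+1]$. Define a continuous piecewise affine function $h$ by
$$h(y,p):=\operatorname{sgn}(1-y)\min\{p,\operatorname{dist}(y,F)\}\quad\text{for }p\ge0,$$
and $h(y,p):=-h(-y,-p)$ for $p\le0$. Put
$$f_1:=\operatorname{clip}\big(x_2+h(x_2,x_3)\big),\qquad f_2:=\operatorname{clip}(x_1).$$
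For $p\ne0$, the function $h(\cdot,p)$ points inwards at both ends of $I$. So the solutions of the loop $\{1,2\}$ with input $x_3=p$ are the pairs $(y,y)$ with $y\in F$ if $p>0$, with $y\in-F$ if $p<0$, and with $y\in I$ if $p=0$.

For each forbidden triple, choose two continuous rational piecewise affine functions $\chi$ with disjoint zero sets, both satisfying
$$\chi=1\text{ on }(F\setminus\{i\})\cup\{-j\},\qquad \chi=-1\text{ on }((-F)\setminus\{-j\})\cup\{i\}.$$
The noise of node 3 consists of a uniformly chosen tuple $(\kappa,i,j,\chi)$ from this finite list and an independent uniform $u\in J$. Put
$$f_3:=\max\big\{-\rho_\kappa u,\ \min\{u,\chi(x_2)\}\big\}.$$
Since $f_3$ has the sign of $\chi(x_2)$, the solutions of the whole system are exactly the triples $(y,y,p)$ of three kinds:

- (i) $p=u$ and $y\in F\setminus\{i\}$;
- (ii) $p=-\rho_\kappa u$ and $-y\in F\setminus\{j\}$;
- (iii) $p=0$, $y\in I$ and $\chi(y)=0$.

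*Proof of Theorem 3.2.* The only non-trivial loops are $\{1,2\}$ and $\{1,2,3\}$. Given a valid labelling $\alpha$, put $g_{\{1,2\}}(p):=(\gamma(p),\gamma(p))$, where
$$\gamma(p):=\begin{cases}\alpha(p)&\text{if }p\in J,\\-\alpha(-p)&\text{if }-p\in J,\\ \operatorname{sgn}p&\text{otherwise.}\end{cases}$$
Let $g_{\{1,2,3\}}:=(\gamma(p),\gamma(p),p)$, with $p=u$ if $\alpha(u)\ne i$ and $p=-\rho_\kappa u$ otherwise. By (3) this is a solution of kind (i) or (ii). The family is compatible, and it is Borel if $\alpha$ is. Lemma E.1 now gives statements 1 and 2.

For statement 3, suppose that $g$ and $X$ exist, and let $\gamma$ be the second component of $g$. Define $\alpha(u):=\gamma(u)$ and $\beta(u):=-\gamma(-u)$ on $J$, replacing values outside $F$ by $1$.

For each forbidden triple, one of its two functions $\chi$ does not vanish at $\gamma(0)$. The noise selects this function with positive probability. On that event, $X$ is almost surely of kind (i) or (ii). Hence (3) holds for almost every $u$.

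So $\alpha$ is a measurable labelling that is valid almost everywhere. By Lemma E.1 the machine is bounded. ∎
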